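\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=28mm]{geometry}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\hl}{\hat\lambda}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[Deficiency of the Wilcoxon Change-Point Test]
{Deficiency of the Wilcoxon Change-Point Test for Long-Range Dependent Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For long-range dependent Gaussian data, the Wilcoxon change-point test and the CUSUM
test have asymptotic relative efficiency $1$. We ask which of them is better, and by how much.
When the covariances decay like $k^{-D}$, $D\neq 1/2$, we expand the difference of the two
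powers to the order $n^{-\min(D,1-D)}$. For fractional Gaussian noise it follows that the
number of additional observations needed by the Wilcoxon test is asymptotically a constant
multiple of $n^{\max(D,1-D)}$. We determine the sign of the constant at all sufficiently small
levels. It is positive for $D>1/2$. For $D<1/2$ it is negative when the change lies in an
explicit interval around the middle of the sample, so that the rank test saves an unbounded
number of observations on Gaussian data.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

A rank test for a change in the mean protects against outliers, and one would like to know what
this protection costs when the data are in fact Gaussian. For independent observations the cost
is a fixed fraction of the sample, since the asymptotic relative efficiency (ARE) of the
Wilcoxon change-point test with respect to the CUSUM test is $3/\pi$. Under long-range
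dependence (LRD) there is no cost to first order. The null distributions were found by
Horv\'ath and Kokoszka (1997) for the CUSUM test and by Dehling, Rooch and Taqqu (2013) for the
Wilcoxon test. Dehling, Rooch and Taqqu (2017) then showed that the ARE equals $1$. Tewes (2017)
obtained the same tie for the Kolmogorov--Smirnov and Cram\'er--von Mises tests, and Betken and
Wendler (2022) for general rank scores. For M-estimators it goes back to Beran (1991).

An ARE of $1$ does not say which test is better. Hodges and Lehmann (1970) proposed to break such
ties by the \emph{deficiency}, the difference of the sample sizes needed to reach a given power.
For one- and two-sample rank tests with independent data, deficiencies were computed by Albers,
Bickel and van Zwet (1976) and Bickel and van Zwet (1978). Under LRD, the closest work known to
us is that of Koul and Surgailis (1997), who found the limit law of the difference between an
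M-estimator and the sample mean. For symmetric errors with covariances of order $k^{-D}$, this
law is normal if $D>1/3$ and non-normal if $D<1/3$. A limit theorem of this kind does not give
the deficiency. In our problem, for $D>1/3$, the two statistics differ by far more than their
distribution functions do.

In this paper we find the deficiency of the Wilcoxon change-point test with respect to the CUSUM
test. Its behaviour changes at $D=1/2$, and nothing happens at $D=1/3$. If $n_W$ and $n_C$ are the
sample sizes needed to detect the same small shift in fractional Gaussian noise, then
\[
 n_W-n_C=\Big(\frac{2\kappa}{D}+o(1)\Big)\,n_C^{\max(D,1-D)},\qquad D\neq\tfrac12;
\]
see Corollary~\ref{cor:def}. Unlike the ARE, the constant $\kappa$ depends on the level, the power
and the time of the change. Theorem~\ref{th:sign} gives its sign at small levels. If $D>1/2$, the
CUSUM test is better. If $D<1/2$, the Wilcoxon test is better for changes in an explicit interval
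around the middle of the sample, and the CUSUM test is better for earlier and later changes.

The main step is an Edgeworth-type expansion for a maximum over all $n-1$ candidate change-points.
We use Gaussian interpolation with a Stein kernel, as in Fang and Koike (2021) and Chernozhukov,
Chetverikov and Koike (2023); see also Chernozhukov, Chetverikov, Kato and Koike (2026). Koike
(2024) obtains Edgeworth expansions in this way for sums of independent vectors, with bounds
that involve the smallest eigenvalue of the covariance matrix. Here this eigenvalue tends to
zero, and we cannot afford to lose even a logarithm. Lemma~\ref{le:hess} supplies a bound that is
free of the dimension.

We consider observations
\[
 X_i=\xi_i+h\,1_{\{i>[n\tau]\}},\qquad 1\leq i\leq n,
\]
where $0<\tau<1$ and $(\xi_i)$ is a stationary Gaussian process with mean $0$ and variance $1$.
Throughout, we assume that its autocovariance function $\rho$ and its spectral density $f_\xi$
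satisfy
\begin{equation}
 \rho(k)\sim \ell\,k^{-D}\quad(k\to\infty),\qquad
 f_\xi(\omega)\geq \ell'\,|\omega|^{D-1}\quad(0<|\omega|\leq\pi),
\label{eq:ass}
\end{equation}
with $\ell,\ell'>0$, $0<D<1$ and $D\neq1/2$. Examples are fractional Gaussian noise (fGn) with
Hurst parameter $H=1-D/2$ and invertible FARIMA processes. Put
\[
 d_n^2=\Var\Big(\sum_{i=1}^n\xi_i\Big),\qquad a_n=\frac{d_n}{n},\qquad
 \eta_n=\begin{cases}a_n^2&\text{if }D<1/2,\\ n/d_n^2&\text{if }D>1/2.\end{cases}
\]
Then $a_n\asymp n^{-D/2}$ and $\eta_n\asymp n^{-\min(D,1-D)}$, with equality for fGn. For a kernel
$\chi(x,y)$ and $\lambda_k=k/n$ we write
\[
 U_n[\chi](\lambda_k)=\frac1{n\,d_n}\sum_{i=1}^k\sum_{j=k+1}^n\chi(X_i,X_j).
\]
As in the computation of the ARE by Dehling, Rooch and Taqqu (2017), we test $h=0$ against the
one-sided alternative $h>0$. The two tests reject for large values of
\[
 T_n^C=\max_{1\leq k<n}U_n[y-x](\lambda_k),\qquad
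 T_n^W=\max_{1\leq k<n}U_n\big[2\sqrt\pi\,(1_{\{x\leq y\}}-\tfrac12)\big](\lambda_k).
\]
Neither statistic uses $\tau$. We denote the Hermite polynomials by $H_m$, the $L^p$-norm by
$\|\cdot\|_p$, and constants not depending on $n$ by $C$.

\section{Power of the CUSUM Test under Small Perturbations}\label{sec:cusum}

Let $\tau_n=[n\tau]/n$, $w_i(\lambda_k)=\lambda_k-1_{\{i\leq k\}}$ and
$\phi_t(\lambda)=\phi(t,\lambda)=\min(t,\lambda)-t\lambda$. Under the local alternative
$h=c\,a_n$ we have
\[
 U_n[y-x]=Y_n+c\,\phi_{\tau_n},\qquad Y_n=\frac1{d_n}\sum_{i=1}^n w_i\,\xi_i .
\]
The process $Y_n$ converges in distribution to $Y(\lambda)=\lambda B_H(1)-B_H(\lambda)$, where
$B_H$ is standard fractional Brownian motion. For $q>0$, the power of the CUSUM test with critical
value $q$ and its limit are
\[
 \Pi_n(q,c)=P\big(\max(Y_n+c\phi_{\tau_n})>q\big),\qquad
 \Pi(q,c)=P\big(\max(Y+c\phi_\tau)>q\big).
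\]
In this section we find how $\Pi_n$ changes when a small process, which may depend on $Y_n$, is
added to $Y_n$.

We identify a vector in $\R^{n-1}$ with the polygonal function on $[0,1]$ that has nodes
$\lambda_k$ and vanishes at $0$ and $1$. In the same way, a matrix is a piecewise bilinear function
that vanishes on the boundary of $[0,1]^2$. For intervals $I,J$ we write $y(I)$ and $K(I\times J)$
for the increments of $y$ and $K$. Fix $\gamma\in(H,1)$ and put
\[
 |y|_\gamma=\sup_I\frac{|y(I)|}{|I|^{\gamma/2}},\qquad
 |K|_\gamma=\sup_{I,J}\frac{|K(I\times J)|}{(|I||J|)^{\gamma/2}} .
\]
We call a sequence of random vectors or matrices \emph{regular} if, for all $p$ and all intervals
with endpoints in the grid,
\[
 \|y_n(I)\|_p\leq C_p|I|^{1/2},\qquad\text{respectively}\qquad
 \|K_n(I\times J)\|_p\leq C_p(|I||J|)^{1/2}.
\]
By Kolmogorov's criterion, applied in each variable in turn, a regular sequence is tight for
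$|\cdot|_{\gamma'}$ for every $\gamma'<1$, and this norm has bounded moments of all orders. The
sequence $(Y_n)$ is regular.

The covariance matrix $\Sigma$ of $Y_n$ is invertible by \eqref{eq:ass}. Let
$S(f)=f^{\top}\Sigma^{-1}Y_n$, so that $S(\phi_\lambda)$ is the likelihood score for a change at
$\lambda$. Since $1-\gamma<D/2$, we can fix $\nu\in(1-\gamma,D/2)$ and define a norm on
$\R^{n-1}$ by
\[
 N(y)=|y|_\gamma+\max_{0\leq k<l\leq n}
 \frac{|(\phi_{\lambda_l}-\phi_{\lambda_k})^\top\Sigma^{-1}y|}{(\lambda_l-\lambda_k)^{\nu}} .
\]

\begin{lemma}\label{le:score}
We have $P(N(Y_n)>x)\leq 2e^{-x^2/C}$ for all $n$ and $x>0$.
\end{lemma}

\begin{proof}
Let $f=\phi_{\lambda_k}-\phi_{\lambda_l}$ and write $S(f)=\sum_i z_i\xi_i$. Replacing $\xi_i$ by
$x_i=a_n1_{\{k<i\leq l\}}$ in the definition of $Y_n$ gives $f$. Hence
$\Var\,S(f)=f^\top\Sigma^{-1}f=\sum_iz_ix_i$. By Parseval's identity and the Cauchy--Schwarz
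inequality, the last sum is at most $C(\Var\,S(f))^{1/2}(\int|\hat x|^2/f_\xi)^{1/2}$. Therefore
\[
 \Var\,S(f)\leq Ca_n^2\int_0^\pi\min(l-k,\omega^{-1})^2\,\omega^{1-D}\,d\omega
 \leq C(\lambda_l-\lambda_k)^D .
\]
Kolmogorov's criterion gives $E\,N(Y_n)\leq C$, and Gaussian concentration gives the tail bound.
\end{proof}

For $y\in\R^{n-1}$ and $0<s\leq1$, let $\hl$ be the point at which $y+sY_n$ is maximal, and put
\[
 F_s(y)=P\big(\max(y+sY_n)\leq q\big).
\]
For a random variable $G$, let $\langle G\rangle_{s,y}$ be the density of $\max(y+sY_n)$ at $q$
times the conditional expectation of $G$ given that this maximum equals $q$. In other words, we
integrate against the Gaussian density over the faces of the orthant $\{x:\max x\leq q\}$.
Differentiating that density, we get
\begin{equation}
 \partial_kF_s(y)=-\langle 1_{\{\hl=\lambda_k\}}\rangle_{s,y},\qquad
 \sum_lf(\lambda_l)\,\partial_{kl}F_s(y)=-\frac1s\langle 1_{\{\hl=\lambda_k\}}S(f)\rangle_{s,y}.
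\label{eq:der}
\end{equation}
Moreover, $\partial_{kl}F_s\geq0$ for $k\neq l$, because this derivative is the integral of the
density over the intersection of two faces. This is the positivity behind Slepian's lemma.

We evaluate the brackets by the classical device of integrating along one direction. Let $Z$ be a
linear functional of $Y_n$ with density $\varphi_Z$, and write $Y_n=Ze+Y'$ with $Y'$ independent
of $Z$. Suppose that all coordinates of $e$ are positive. Then the maximum is at most $q$ exactly
when $Z\leq\theta$, where $\theta=\min_{0<k<n}(q-y-sY')(\lambda_k)/(se(\lambda_k))$. Thus
\begin{equation}
 \langle G\rangle_{s,y}=E\Big(\frac{G\,\varphi_Z(Z)}{s\,e(\hl)}\Big|_{Z=\theta}\Big),
\label{eq:line}
\end{equation}
where the bar denotes substitution. Since $\gamma/2>1/4$, on the faces we also have
\begin{equation}
 \frac1{\min(\hl,1-\hl)}\leq\Big(\frac{|y|_\gamma+N(Y_n)}{q}\Big)^4,\qquad
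 |\max y-q|\leq sN(Y_n).
\label{eq:face}
\end{equation}

\begin{lemma}\label{le:surf}
Let $j\geq0$ and $q_0>0$. Uniformly in $n$, $s$, $y$ and $q\geq q_0$,
\[
 \big\langle(1+N(Y_n))^j\big\rangle_{s,y}\leq\frac Cs\Big(1+\frac{|y|_\gamma}q\Big)^4
 \Big(1+\frac{|\max y-q|}s\Big)^{-2}.
\]
\end{lemma}

\begin{proof}
Take $Z=S(\phi_{\tau_n})/\varsigma$, where $\varsigma^2=\Var\,S(\phi_{\tau_n})\leq C$. Then
$e(\lambda)=\phi_{\tau_n}(\lambda)/\varsigma\geq\min(\lambda,1-\lambda)/C$, and
$N(e)=N(E\,ZY_n)\leq C$. So $N(Y')$ has bounded moments, and $N(Y_n)\leq N(Y')+C|\theta|$ at
$Z=\theta$. By \eqref{eq:line} and \eqref{eq:face}, the left-hand side is at most the right-hand
side times $E\{(1+N(Y')+|\theta|)^{j+6}\varphi_Z(\theta)\}$, which is bounded.
\end{proof}

We write $K:\nabla^2F=\sum_{k,l}K(\lambda_k,\lambda_l)\partial_{kl}F$. The following estimate is
the key to the paper.

\begin{lemma}\label{le:hess}
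For every $K$ vanishing on the boundary of $[0,1]^2$, and all $n,q,s,y$,
\[
 |K:\nabla^2F_s(y)|\leq \frac Cs\,|K|_\gamma\,\langle N(Y_n)\rangle_{s,y}.
\]
\end{lemma}

\begin{proof}
Regard the indices as points of the circle $\mathbb Z/n\mathbb Z$. Put
$\omega_{kl}=|\sin\pi(\lambda_k-\lambda_l)|^\gamma$ and $f_k(\lambda_l)=\omega_{kl}-\omega_{k0}$ for
$0\leq k<n$. Let $\delta_{kl}$ be the second difference of $f_k$ at $l$. The second difference of
$\phi_{\lambda_l}$ is $-1/n$ at $l$ and zero at the other interior points, so
$f_k=-n\sum_l\delta_{kl}\phi_{\lambda_l}$. As $\phi_0=0$ and the $\delta_{kl}$ sum to zero around
the circle,
\[
 S(f_k)=-n\sum_{l}\delta_{kl}\big(S(\phi_{\lambda_l})-S(\phi_{\lambda_k})\big).
\]
If $l$ has circular distance $j\geq1$ from $k$, then $|\delta_{kl}|\leq Cn^{-2}(j/n)^{\gamma-2}$,
and the difference of the scores is at most $2N(Y_n)(j/n)^\nu$ in absolute value. Since
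$\gamma+\nu>1$, we obtain $\max_k|S(f_k)|\leq CN(Y_n)$.

From now on indices run from $1$ to $n-1$. Put $\Gamma=s^{-1}\langle N(Y_n)\rangle_{s,y}$ and
\[
 u_k=\sum_l\partial_{kl}F_s(y),\qquad v_k=\sum_l\omega_{kl}\,\partial_{kl}F_s(y)\geq0 .
\]
Apply \eqref{eq:der} with $f=f_k$ and with $f=f_0$, and sum over $k$. This gives
\[
 \sum_k|v_k-\omega_{k0}u_k|\leq C\Gamma,\qquad\Big|\sum_l\omega_{l0}u_l\Big|\leq C\Gamma .
\]
Hence $\sum_kv_k\leq C\Gamma$, and then $\sum_k\omega_{k0}|u_k|\leq C\Gamma$. If $I_{kl}$ is the
interval between $\lambda_k$ and $\lambda_l$, the symmetry of the Hessian yields
\[
 K:\nabla^2F_s=\sum_kK(I_{k0}\times I_{k0})\,u_k
 -\frac12\sum_{k\neq l}K(I_{kl}\times I_{kl})\,\partial_{kl}F_s .
\]
Finally, $K(I\times I)=K(I^c\times I^c)$ because $K$ vanishes on the boundary. Thus
$|K(I_{kl}\times I_{kl})|\leq C|K|_\gamma\,\omega_{kl}$, and the lemma follows.
\end{proof}

\begin{lemma}\label{le:lim}
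{\rm(a)} Fix $s$ and $\gamma'\in(\gamma,1)$. Suppose that $q_n\to q>0$, $|y_n-y|_\gamma\to0$,
$b_n\to b$ uniformly and $|K_n-K|_{\gamma'}\to0$. Then $b_n\cdot\nabla F_s(y_n)$ and
$K_n:\nabla^2F_s(y_n)$, taken at the critical value $q_n$, converge. The limits depend only on
$D,s,q,y$ and on $b$ or $K$.

{\rm(b)} $\Pi_n$ and its first derivatives converge to $\Pi$ and its derivatives $\Pi_q,\Pi_c$,
locally uniformly on $(0,\infty)\times\R$. The function $1-\Pi$ is log-concave, and
$\Pi_q<0<\Pi_c$ wherever $\Pi<1$.
\end{lemma}

\begin{proof}
(a) Let $f$ be a fixed linear combination of $\phi_{1/m},\dots,\phi_{(m-1)/m}$. On the grid, each
$\phi_t$ is a convex combination of two of the $\phi_{\lambda_k}$, so $\Var\,S(f)$ is bounded. The
third derivative of $x\mapsto F_s(y_n+xf)$ is at most $Cs^{-3}(\Var\,S(f))^{3/2}$ in absolute
value. These functions converge pointwise to $P(\max(y+xf+sY)\leq q)$, since Lemma~\ref{le:surf}
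excludes an atom at $q$. Hence their first two derivatives converge. By polarization, the claim
holds for the interpolants $b^{(m)}$ and $K^{(m)}$ of $b$ and $K$ with nodes $j/m$.

These interpolants converge uniformly as $m\to\infty$. Also
$|K^{(m)}|_{\gamma'}\leq C|K|_{\gamma'}$, and therefore $|K^{(m)}-K|_\gamma\to0$. By
\eqref{eq:der} and Lemmas~\ref{le:surf} and~\ref{le:hess}, the error made in replacing $b_n,K_n$ by
$b^{(m)},K^{(m)}$ vanishes as first $n$ and then $m$ tends to infinity.

(b) The derivatives of $\Pi_n$ in $c$ and $q$ are $\langle\phi_{\tau_n}(\hl)\rangle$ and
$-\langle1\rangle$, with $s=1$ and $y=c\phi_{\tau_n}$. By \eqref{eq:face} and Lemma~\ref{le:surf},
the event $\min(\hl,1-\hl)\leq\epsilon$ contributes at most $C\epsilon$ to $\langle1\rangle$. So (a)
shows that both derivatives converge along every sequence $(q_n,c_n)\to(q,c)$ to limits depending
only on $(q,c)$. This is locally uniform convergence. Log-concavity follows from Pr\'ekopa's
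theorem. The function $\log(1-\Pi)$ is concave in $q$, negative, and tends to $0$ as $q\to\infty$,
so $\Pi_q<0$. Taking $\epsilon$ small above, we also get $\Pi_c>0$.
\end{proof}

In the rest of the paper, $u\in[0,1)$ and $s=\sqrt{1-u^2}$.

\begin{theorem}\label{th:pert}
Let $R_n$ be random vectors with mean $\eta_nb_n$, and let $K_n$ be random matrices such that
$\Xi_n=Y_n+R_n$ satisfies
\begin{equation}
 E\big((\Xi_n-\eta_nb_n)\cdot\nabla G(\Xi_n)\big)=E\big((\Sigma+\eta_nK_n):\nabla^2G(\Xi_n)\big)
\label{eq:stein}
\end{equation}
for all smooth $G$ with bounded derivatives. Assume that $(R_n)$ and $(K_n)$ are regular, that
$b_n\to b$ uniformly, and that $(Y_n,R_n,K_n)\to(Y,0,K)$ in finite-dimensional distributions. Let
$q_n\to q>0$, $c_n\to c$ and $y_n=c_n\phi_{\tau_n}$. Then
\[
 P\big(\max(\Xi_n+y_n)>q_n\big)=\Pi_n(q_n,c_n)+\eta_nA+o(\eta_n),
\]
where
\begin{equation}
 A=-\lim_{n\to\infty}\Big\{b_n\cdot\nabla F_1(y_n)
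 +\int_0^1u\,E\big(K_n:\nabla^2F_s(uY_n+y_n)\big)\,du\Big\}.
\label{eq:A}
\end{equation}
The limit \eqref{eq:A} exists for every regular $(K_n)$ with $(Y_n,K_n)\to(Y,K)$. It depends only
on $\tau,q,c,b$ and the law of $(Y,K)$.
\end{theorem}

\begin{proof}
Write $\eta=\eta_n$ and $M=\max(\Xi_n+y_n)$. Put $\Psi(u,q)=E\,F_s(u\Xi_n+y_n)$, so that
$\Psi(0,q)=1-\Pi_n(q,c_n)$. The heat equation $\partial_sF_s=s\,\Sigma:\nabla^2F_s$ and
\eqref{eq:stein} give
\begin{equation}
 \partial_u\Psi=\eta\,E\big(b_n\cdot\nabla F_s+u\,K_n:\nabla^2F_s\big)(u\Xi_n+y_n).
\label{eq:du}
\end{equation}
We have $|\max(u\Xi_n+y_n)-M|\leq s|\Xi_n|_\gamma$. Hence Lemmas~\ref{le:surf} and~\ref{le:hess} and
H\"older's inequality yield
\begin{equation}
 E\big|K_n:\nabla^2F_s(u\Xi_n+y_n)\big|\leq\frac C{s^2}\,\big\||K_n|_\gamma\big\|_4\,
 \Big\{E\Big(1+\frac{|M-q|}s\Big)^{-4}\Big\}^{1/2},
\label{eq:bound}
\end{equation}
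uniformly as long as $1/q$ and $c_n/q$ are bounded. The gradient term obeys the same bound, with
$\max|b_n|$ in place of the norm of $K_n$.

Let $u_n$ be the value of $u$ at which $s=\eta^2$. Then $\Psi(u_n,\cdot)$ is the distribution
function of $\max(u_n\Xi_n+\eta^2\tilde Y_n+y_n)$, where $\tilde Y_n$ is an independent copy of
$Y_n$. Markov's inequality with fourth moments shows that
\begin{equation}
 \Psi(u_n,q-\eta^{3/2})-C\eta^2\leq P(M\leq q)\leq\Psi(u_n,q+\eta^{3/2})+C\eta^2 .
\label{eq:sand}
\end{equation}
We use \eqref{eq:bound} twice. Bounding its last factor by $1$, we first get
$|\Psi(u_n,q)-\Psi(0,q)|\leq C\eta\log(1/\eta)$, locally uniformly in $q$. The function
$\Psi(0,\cdot)$ is locally Lipschitz, uniformly in $n$, by Lemma~\ref{le:surf}. So \eqref{eq:sand}
implies $P(|M-q|\leq x)\leq C(x+\eta^{1/2})$ for all $x>0$. The expectation in braces in
\eqref{eq:bound} is therefore at most $C(s+\eta^{1/2})$, and
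\begin{equation}
 \eta^{-1}|\partial_u\Psi|\leq C\big(s^{-3/2}+\eta^{1/4}s^{-2}\big).
\label{eq:dom}
\end{equation}
The first term is integrable over $0\leq u<1$. The integral of the second over $[0,u_n]$ tends to
zero.

Now fix $u$. By regularity and Skorohod's representation, we may assume that
$(\Xi_n,K_n)\to(Y,K)$ almost surely in $|\cdot|_{\gamma'}$. Lemma~\ref{le:lim}(a) shows that the
integrand in \eqref{eq:du} converges, and Lemmas~\ref{le:surf} and~\ref{le:hess} show that it is
bounded in $L^2$. Hence $\eta^{-1}\partial_u\Psi(u,q_n)$ converges, and by \eqref{eq:dom} so does
$\eta^{-1}(\Psi(u_n,q_n)-\Psi(0,q_n))$.

The limit for fixed $u$ is unchanged if $\Xi_n$ is replaced by $Y_n$, and $K_n$ by any regular
sequence with the same joint limit. After this replacement, Lemma~\ref{le:surf} gives
$P(|M-q|\leq x)\leq Cx$ directly, so \eqref{eq:bound} becomes
\begin{equation}
 E\big|K_n:\nabla^2F_s(uY_n+y_n)\big|\leq Cs^{-3/2}\,\big\||K_n|_\gamma\big\|_4 ,
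\label{eq:bound2}
\end{equation}
with the same uniformity. Since $E\,F_s(uY_n+y)=F_1(y)$, dominated convergence identifies the limit
of $\eta^{-1}(\Psi(u_n,q_n)-\Psi(0,q_n))$ as $-A$. Apply this with $q_n\pm\eta^{3/2}$ in place of
$q_n$ and use \eqref{eq:sand}.
\end{proof}

We record one more identity. Let $\tilde\xi$ be an independent copy of $\xi=(\xi_1,\dots,\xi_n)$.
The map $(\xi,\tilde\xi)\mapsto(u\xi+s\tilde\xi,\,s\xi-u\tilde\xi)$ is an involution that preserves
the law. Hence
\begin{equation}
 E\big\langle G(\xi,\cdot\,)\big\rangle_{s,\,uY_n+y}
 =\big\langle G(u\xi+s\tilde\xi,\,s\xi-u\tilde\xi)\big\rangle_{1,y}.
\label{eq:rot}
\end{equation}
On the left, the bracket acts on the second argument of $G$ with $\xi$ held fixed. On the right, it
acts on $\xi$, and $\tilde\xi$ is integrated out. The function $G$ may also depend on $\hl$.

\section{Power of the Wilcoxon Change-Point Test to Second Order}

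Two quantities govern the difference between the tests. The first is the cubic statistic
\[
 P_n=-\tfrac1{12}\,U_n\big[(y-x)^3-6(y-x)\big].
\]
The second, which we need for $D>1/2$, is
\[
 \sigma^2=\sum_{k\in\mathbb Z}\Big(2\arcsin\frac{\rho(k)}2-\rho(k)\Big).
\]
This is the long-run variance of $\psi(\xi_i)$, where $\psi(x)=2\sqrt\pi(\Phi(x)-\frac12)-x$. It is
a combination with positive coefficients of the sums $\sum_k\rho(k)^j$, $j=3,5,\dots$. These sums
are non-negative and tend to $1$, so $\sigma^2>0$.

\begin{theorem}\label{th:main}
Assume \eqref{eq:ass} with $D\neq1/2$. Let $q_n\to q>0$ and $c_n\to c$. Under the alternatives
$h=c_na_n$,
\[
 P(T_n^W>q_n)=P(T_n^C>q_n)+\eta_n\,A(q,c)+o(\eta_n),
\]
where
\begin{equation}
 A(q,c)=\begin{cases}
 \displaystyle\lim_{n\to\infty}a_n^{-2}\big\langle P_n(\hl)\big\rangle_{1,\,c_n\phi_{\tau_n}}
 &\text{if }D<1/2,\\[2mm]
 \displaystyle\frac{\sigma^2}2\lim_{n\to\infty}\big\langle S(\phi_{\hl})\big\rangle_{1,\,c_n\phi_{\tau_n}}
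 &\text{if }D>1/2.
 \end{cases}
\label{eq:Aqc}
\end{equation}
Both limits exist, are finite, and depend only on $D,\tau,q,c$.
\end{theorem}

\begin{remark}
(i) The two cases reflect different effects. The Wilcoxon statistic responds nonlinearly to
differences of local means. These are of size $n^{-D/2}$, which causes a relative error of order
$n^{-D}$. For $D>1/3$ the statistic also carries an additional short-range dependent noise, whose
relative variance is of order $n^{D-1}$. The two orders cross at $D=1/2$.
\\[1mm]
(ii) The theorem does not cover $D=1/2$, where some terms discarded in Step~2 below are no longer
negligible.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: moment bounds.} Let $r_m=\sum_{|k|<n}|\rho(k)|^m$. If $f$ has mean zero and Hermite
rank at least $m\geq1$, then for $p\geq2$ and real $z_i$,
\begin{equation}
 \Big\|\sum_{i=1}^nz_if(\xi_i)\Big\|_p\leq C_{p,m}\|f(\xi_1)\|_p\Big(r_m\sum_{i=1}^nz_i^2\Big)^{1/2}.
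\label{eq:nn}
\end{equation}
This is the estimate of Nourdin and Nualart (2020, Section~3), with weights inserted. Indeed, their
Lemmas~2.1 and~2.2 write $f(\xi_i)$ as the $m$-fold divergence of $f_m(\xi_i)(\cD\xi_i)^{\otimes m}$,
where $\cD$ is the Malliavin derivative and $\|f_m^{(k)}(\xi_1)\|_p\leq C\|f(\xi_1)\|_p$ for
$k\leq m$. The inequalities of Meyer and Minkowski then bound the left-hand side by
$C\|f(\xi_1)\|_p(\sum_{i,j}|z_iz_j||\rho(i-j)|^m)^{1/2}$.

Note that $r_m/n\leq C(a_n^{2m}+n^{-1})\log n$. Let $|x|\leq Ca_n$. Then
$\|f(\xi_1+x)\|_p\leq C\|f(\xi_1)\|_{2p}$, and for $j<m$,
\[
 E\big(f(\xi_1+x)H_j(\xi_1)\big)=\frac{d^j}{dx^j}Ef(\xi_1+x)=O\big(\|f(\xi_1)\|_2\,a_n^{m-j}\big).
\]
Split off the Hermite terms of $f(\cdot+x)$ of degree less than $m$, and apply \eqref{eq:nn} to each
non-constant part. For every $B\subset\{1,\dots,n\}$ this gives
\begin{equation}
 \Big\|\frac1n\sum_{i\in B}f(\xi_i+x)\Big\|_p\leq C\|f(\xi_1)\|_{2p}\,(a_n^m+n^{-1/2})\log n .
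\label{eq:shift}
\end{equation}
The same bound holds with $X_i$ in place of $\xi_i+x$.

\smallskip
\emph{Step 2: reduction to a smooth statistic.} Call a random vector \emph{negligible} if, for
every $p$, the $L^p$-norms of its coordinates are at most $C_p(a_n^3+n^{-1/2})\log^3n$. Since
$D\neq1/2$, this bound is $O(\eta_nn^{-2\epsilon})$ for some $\epsilon>0$. By Markov's inequality,
all coordinates are then at most $\eta_nn^{-\epsilon}$ in absolute value, except on an event of
probability $O(1/n)$. Theorem~\ref{th:pert} allows us to move $q_n$ by $o(\eta_n)$, so negligible
vectors may be discarded.

We expand kernels in the products $H_j(x)H_{j'}(y)$, as in Dehling, Rooch and Wendler (2017). A
subscript $0$ denotes the part of the expansion with $jj'=0$ or $j+j'\leq3$. Let
$\chi=2\sqrt\pi(1_{\{x\leq y\}}-\frac12)$. For independent standard normal $\zeta,\zeta'$,
\[
 E\chi(\zeta+x,\zeta'+y)=2\sqrt\pi\Big(\Phi\Big(\frac{y-x}{\sqrt2}\Big)-\frac12\Big)
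 =(y-x)-\frac{(y-x)^3}{12}+O(|y-x|^5).
\]
The Taylor coefficients of this function are the coefficients of the expansion. Hence
$\psi^*=\psi+H_3/12$ has Hermite rank $5$, and
\[
 \chi_0(x,y)=y-x+\psi(y)-\psi(x)+\tfrac14\big(xH_2(y)-yH_2(x)\big).
\]
We claim that $U_n[\chi-\chi_0]$ is negligible. Given $p\geq2$, let $\Omega=n^{2p}$ and
\[
 \chi^\Omega(x,y)=\frac2{\sqrt\pi}\,{\rm Im}\int_0^\Omega e^{-itx}e^{ity}\,\frac{dt}t .
\]
Then $|\chi-\chi^\Omega|\leq C\min(1,(\Omega|y-x|)^{-1})$. The differences $X_j-X_i$, $i\neq j$, have
uniformly bounded densities, so $\|(\chi-\chi^\Omega)(X_i,X_j)\|_p\leq Cn^{-2}$. The Gaussian averages
of $\chi-\chi^\Omega$ in one variable and its coefficients with $j+j'\leq3$ are uniformly
$O(\Omega^{-1/2})$. So the same bound holds for $(\chi-\chi^\Omega)_0$, and it suffices to treat
$\chi^\Omega-\chi^\Omega_0$.

For the kernel $e^{-itx}e^{ity}$, the remaining part of the expansion is a sum of three products
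$f_1(x)f_2(y)$, in which the Hermite ranks are at least $(1,3)$, $(3,1)$ and $(2,2)$. Every
Gaussian $L^{p'}$-norm of each factor is at most $C_{p'}\min(1,t)$. Moreover,
\[
 U_n[f_1(x)f_2(y)](\lambda_k)=\frac1{a_n}\cdot\frac1n\sum_{i\leq k}f_1(X_i)\cdot\frac1n\sum_{j>k}f_2(X_j).
\]
By \eqref{eq:shift}, the $L^p$-norm of $U_n[\chi^\Omega-\chi^\Omega_0](\lambda_k)$ is therefore at most
\[
 \frac{C\log^2n}{a_n}\Big(a_n(a_n^3+n^{-1/2})+(a_n^2+n^{-1/2})^2\Big)\int_0^\Omega\min(1,t^2)\frac{dt}t ,
\]
which proves the claim.

Next, $U_n[\chi_0]=Y_n+c_n\phi_{\tau_n}+P_n+d_n^{-1}\sum_iw_i\psi^*(X_i)$. Replacing $X_i$ by $\xi_i$ in
the last sum causes a negligible error. To see this, write
$\psi^*(\xi_i+h)-\psi^*(\xi_i)=\int_0^h(\psi^*)'(\xi_i+x)\,dx$ and use \eqref{eq:shift} with $m=4$. Up to
a negligible vector, we thus have
\[
 U_n[\chi]=Y_n+c_n\phi_{\tau_n}+V_n+Q_n,
\]
where
\[
 V_n=\frac1{d_n}\sum_iw_i\psi(\xi_i),\qquad Q_n=P_n+\frac1{12\,d_n}\sum_iw_iH_3(\xi_i).
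\]
To write out $Q_n(\lambda)$, let $Z_m(I)=(na_n^m)^{-1}\sum_{i/n\in I}H_m(\xi_i)$. Put $I=(0,\lambda]$,
$J=(\lambda,1]$, $I'=I\cap(0,\tau_n]$ and $J'=J\cap(\tau_n,1]$. Expanding the cube gives
\begin{equation}
\begin{split}
 \frac{Q_n(\lambda)}{a_n^2}={}&\frac14\big(Z_1(I)Z_2(J)-Z_2(I)Z_1(J)\big)\\
 &-\frac{c_n}4\big(|I'|Z_2(J')-2Z_1(I')Z_1(J')+|J'|Z_2(I')\big)\\
 &-\frac{c_n^2}4\big(|I'|Z_1(J')-|J'|Z_1(I')\big)-\frac{c_n^3}{12}\,\phi_{\tau_n}(\lambda).
\end{split}
\label{eq:Q}
\end{equation}
If $D>1/2$, then $a_n^2$ and $\|a_n^2Z_2(\cdot)\|_p$ are $O(n^{-1/2})$, so $Q_n$ is negligible. In
this case we take $R_n=V_n$ and $b_n=0$. If $D<1/2$, we take $R_n=V_n+Q_n$, and
\begin{equation}
 b_n(\lambda)=\frac{c_n}2\,\Cov\big(Z_1(I'),Z_1(J')\big)-\frac{c_n^3}{12}\,\phi_{\tau_n}(\lambda)
\label{eq:b}
\end{equation}
converges uniformly. It remains to verify the other hypotheses of Theorem~\ref{th:pert}.

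\smallskip
\emph{Step 3: the Stein kernel.} Let $\cL$ be the Ornstein--Uhlenbeck generator and
$\cE=-\cD\cL^{-1}$. The operator $\cE$ equals $\cD/j$ on the $j$-th Wiener chaos and is bounded on
$L^p$ for $p\geq2$. We denote the scalar product of derivatives by $(\cdot,\cdot)$. Gaussian
integration by parts (Nourdin and Peccati 2012, Theorem~2.9.1) and the symmetry of $\nabla^2G$ give
\eqref{eq:stein} with
\begin{equation}
 \eta_nK_n(\lambda,\lambda')=\big((\cD+\cE)R_n(\lambda),\cD Y_n(\lambda')\big)
 +\big(\cE R_n(\lambda),\cD R_n(\lambda')\big).
\label{eq:K}
\end{equation}
Let $I,J$ now be arbitrary grid intervals, and note that $\sum_iw_i(I)^2\leq n|I|$. We have
$\cD=-\cE\cL$, and $\cL\psi(\xi_i)=\psi''(\xi_i)-\xi_i\psi'(\xi_i)$ has Hermite rank $3$. So
\eqref{eq:nn} yields
\begin{equation}
 \|V_n(I)\|_p+\|\cD V_n(I)\|_p+\|\cE V_n(I)\|_p\leq C\big(|I|\,nr_3/d_n^2\big)^{1/2}.
\label{eq:V}
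\end{equation}
Here $nr_3/d_n^2$ is $O(\eta_n)$ if $D>1/2$ and $o(\eta_n)$ if $D<1/2$.

If $D<1/2$, then $\|Z_m(I)\|_p\leq C|I|^{1/2}$ for $m=1,2$. On polynomials of degree at most $3$, all
Gaussian Sobolev norms are equivalent. Thus \eqref{eq:Q} shows that $(Q_n/\eta_n)$ is regular and
that
\begin{equation}
 \|\cD Q_n(I)\|_p+\|\cE Q_n(I)\|_p\leq C(1+c_n^2)\,\eta_n|I|^{1/2}.
\label{eq:DQ}
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:V} and \eqref{eq:DQ} show that every contribution to
$K_n$ is regular, except possibly the one from
\begin{equation}
 \big((\cD+\cE)V_n(I),\cD Y_n(J)\big)=\frac1n\sum_iw_i(I)\,g_{n,i}(J)\,\bar\psi(\xi_i).
\label{eq:cross}
\end{equation}
Here $g_{n,i}(J)=\Cov(\xi_i,Y_n(J))/a_n$, and $\bar\psi$ arises from $\psi$ by replacing $H_j$ with
$(j+1)H_{j-1}$. Thus $\bar\psi(\xi_1)$ has all moments, and $\bar\psi+H_2/3$ has Hermite rank $4$.
By \eqref{eq:ass}, $|g_{n,i}(J)|\leq C|J|^{1-D}$. By \eqref{eq:nn}, the $L^p$-norm of
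\eqref{eq:cross} is therefore at most
\[
 C|I|^{1/2}|J|^{1-D}(r_2/n)^{1/2}\leq C\eta_n(|I||J|)^{1/2}.
\]
For $D>1/2$, the last inequality uses $|J|\geq1/n$. Hence $(K_n)$ and $(R_n)$ are regular, and
$R_n\to0$.

\smallskip
\emph{Step 4: the case $D>1/2$.} Now \eqref{eq:cross} is $O(n^{-1/2})=o(\eta_n)$, so only the second
term of \eqref{eq:K} matters. After division by $\eta_n$, its mean is
\[
 \frac1n\sum_{i,j}w_i(\lambda)w_j(\lambda')\,\Cov\big(\psi(\xi_i),\psi(\xi_j)\big)
 \longrightarrow\sigma^2\phi(\lambda,\lambda').
\]
It also concentrates at its mean. Since $\psi'$ is square integrable and $r_3$ is bounded,
truncating the Hermite expansion of $\psi$ causes an $L^1$-error that is small uniformly in $n$. Each
of the remaining chaos components of $\eta_n^{-1/2}V_n(\lambda)$ is asymptotically normal by the
Breuer--Major theorem. For two asymptotically normal sequences in fixed chaoses, the variance of
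the scalar product of their derivatives tends to zero (Nourdin and Peccati 2012, Theorem~5.2.7 and
Section~6.2).

So $K=\sigma^2\phi$, and Theorem~\ref{th:pert} applies. We may use this deterministic kernel in
\eqref{eq:A}, which gives
\begin{equation}
 A(q,c)=-\frac{\sigma^2}2\lim_{n\to\infty}\phi:\nabla^2F_1(y_n).
\label{eq:Abig}
\end{equation}
By \eqref{eq:der}, this is the second line of \eqref{eq:Aqc}.

\smallskip
\emph{Step 5: the case $D<1/2$.} By \eqref{eq:V} and \eqref{eq:DQ}, the second term of \eqref{eq:K}
is $o(\eta_n)$. So is the contribution of $\bar\psi+H_2/3$ to \eqref{eq:cross}, because
$r_4=o(r_2)$. We may therefore replace $K_n$ by the regular sequence
\begin{equation}
 K_n^\circ(\lambda,\lambda')=a_n^{-2}\big((\cD+\cE)P_n(\lambda),\cD Y_n(\lambda')\big).
\label{eq:Kcirc}
\end{equation}
Consider sums of the form
\begin{equation}
 \frac1{na_n^m}\sum_if_n(i/n)H_m(\xi_i),\qquad m=0,1,2,
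\label{eq:sums}
\end{equation}
whose weights are products of indicators of intervals and of factors
\[
 a_n^{-1}\Cov(\xi_i,Z_1(I))=H(1-D)\int_I|x-i/n|^{-D}dx+o(1).
\]
The error here is uniform in $i$ and $I$. The first-chaos part of $Z_1(I)Z_2(J)$ is
$(\cD Z_1(I),\cD Z_2(J))$, a multiple of such a sum. Differentiation in the direction $\cD Z_1(I)$
maps such a sum to a multiple of another one. By \eqref{eq:Q} and \eqref{eq:cross},
$K_n^\circ(\lambda,\lambda')$ is thus a fixed polynomial in $c_n$ and finitely many sums
\eqref{eq:sums}.

By \eqref{eq:nn}, the $L^2$-norm of \eqref{eq:sums} is at most $C(n^{-1}\sum_if_n(i/n)^2)^{1/2}$, so
we may approximate the weights by fixed step functions. The processes $Z_1$ and $Z_2$ converge
jointly to a fractional Brownian motion and a Rosenblatt process, whose joint law depends only on
$D$ (Taqqu 1979; for the joint version see Bai and Taqqu 2013). Hence $(Y_n,K_n^\circ)$ converges in
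finite-dimensional distributions to a limit depending only on $D,\tau,c$, and
Theorem~\ref{th:pert} applies.

To obtain the first line of \eqref{eq:Aqc}, let $P_{n,j}$ be the $j$-th chaos component of $P_n$. For
$j\geq1$, integration by parts, \eqref{eq:rot} and Mehler's formula give
\begin{align*}
 u\,E\big(((\cD+\cE)P_{n,j},\cD Y_n):\nabla^2F_s(uY_n+y_n)\big)
 &=(j+1)\,E\big(P_{n,j}\cdot\nabla F_s(uY_n+y_n)\big)\\
 &=-(j+1)\,u^j\,\langle P_{n,j}(\hl)\rangle_{1,y_n}.
\end{align*}
Integrate over $u$, sum over $j$, and note that $P_{n,0}=a_n^2b_n$. Then \eqref{eq:A} becomes
\eqref{eq:Aqc}.
\end{proof}

\section{Deficiency of the Wilcoxon Change-Point Test for LRD Data}

A second-order comparison requires the two tests to have the same level to second order. We
therefore use the exact critical values
\[
 q_n^W=\inf\{q:P_{h=0}(T_n^W>q)\leq\alpha\}
\]
and the analogous $q_n^C$. Fix $0<\alpha<1/2$ and $\alpha<\beta<1$. Both statistics are
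non-decreasing in $h$, and the law of the sample is continuous in $h$ in total variation. So both
powers are non-decreasing and continuous in $h$. Let $h_W(n),h_C(n)\in(0,\infty]$ be the smallest
shifts at which they reach $\beta$.

By Lemma~\ref{le:lim}(b), there are unique $q>0$ and $c>0$ with $\Pi(q,0)=\alpha$ and
$\Pi(q,c)=\beta$. With these values we define
\begin{equation}
 \kappa=\kappa(\alpha,\beta,\tau)=\frac1{c\,\Pi_c(q,c)}
 \Big(\frac{\Pi_q(q,c)}{\Pi_q(q,0)}\,A(q,0)-A(q,c)\Big).
\label{eq:kappa}
\end{equation}

\begin{theorem}\label{th:ratio}
Assume \eqref{eq:ass} with $D\neq1/2$. Then
\[
 \frac{h_W(n)}{h_C(n)}=1+\kappa\,\eta_n+o(\eta_n).
\]
\end{theorem}

\begin{proof}
Let $c_n=h_C(n)/a_n$. Then $\Pi_n(q_n^C,0)=\alpha$ and $\Pi_n(q_n^C,c_n)=\beta$, and
$(q_n^C,c_n)\to(q,c)$. For each real $x$, Theorem~\ref{th:main} and Lemma~\ref{le:lim}(b) give
\[
 P_{h=0}(T_n^W>q_n^C+x\eta_n)=\alpha+\eta_n\big(x\,\Pi_q(q,0)+A(q,0)+o(1)\big).
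\]
Hence $q_n^W=q_n^C-\eta_nA(q,0)/\Pi_q(q,0)+o(\eta_n)$. By the same two results, the power of the
Wilcoxon test at $h=h_C(n)(1+x\eta_n)$ is
\[
 \beta+\eta_n\big((x-\kappa)\,c\,\Pi_c(q,c)+o(1)\big).
\]
For large $n$ this exceeds $\beta$ if $x>\kappa$ and is less than $\beta$ if $x<\kappa$.
\end{proof}

Let $n_W(h)$ and $n_C(h)$ be the smallest sample sizes at which the two tests detect the shift $h$
with probability at least $\beta$.

\begin{corollary}\label{cor:def}
For fractional Gaussian noise with $D\neq1/2$,
\[
 \lim_{h\downarrow0}\frac{n_W(h)-n_C(h)}{n_C(h)^{\max(D,1-D)}}=\frac{2\kappa}D .
\]
\end{corollary}

\begin{proof}
We may take $Y_n$ to be the restriction of $Y$ to the grid. The paths of $Y$ have a H\"older norm of
order greater than $1/2$ with Gaussian tails. So the maxima defining $\Pi_n$ and $\Pi$ differ by at
most $n^{-1/2}$, except on an event of probability $O(1/n)$. Thus $\Pi_n=\Pi+o(\eta_n)$ locally
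uniformly, and
\[
 h_C(n)=c\,n^{-D/2}\big(1+o(\eta_n)\big),\qquad
 h_W(n)=c\,n^{-D/2}\big(1+\kappa\eta_n+o(\eta_n)\big).
\]
Now $n_W(h)=\min\{n:h_W(n)\leq h\}$ tends to infinity as $h\downarrow0$, and likewise $n_C(h)$. Put
$n_0=(c/h)^{2/D}$. Solving for $n$ gives $n_C=n_0+o(n_0^{\max(D,1-D)})$ and
$n_W=n_0+(2\kappa/D+o(1))\,n_0^{\max(D,1-D)}$.
\end{proof}

\section{Sign of the Deficiency at Small Levels}

We now evaluate $\kappa$ as $\alpha\to0$. In particular, this shows that the orders found above are
attained. The variance
\[
 \Var\,Y(\lambda)=\lambda(1-\lambda)\big(\lambda^{1-D}+(1-\lambda)^{1-D}-1\big)
\]
has its unique maximum $v=(2^D-1)/4$ at $\lambda=1/2$. So at a small level, a false alarm is most
likely caused by a large value of $Y(1/2)$. The noise then follows the profile
$g(x)=v^{-1}\frac d{dx}\Cov(B_H(x),Y(\frac12))$. Explicitly, $g(1-x)=-g(x)$ and
\[
 g(x)=\frac{2-D}{2^D-1}\Big(2\big(x-\tfrac12\big)^{1-D}+(1-x)^{1-D}-x^{1-D}\Big),
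 \qquad\tfrac12\leq x\leq1 .
\]
We have $\int_{1/2}^1g=1$. Also $g>0$ on $(\frac12,1]$, because
$x^{1-D}\leq(1-x)^{1-D}+(2x-1)^{1-D}$. Put
\[
 \Lambda_D=\int_0^{1/2}\!\int_{1/2}^1\big(g(y)-g(x)\big)^3\,dy\,dx=\int_{1/2}^1\big(g^3+6g^2\big).
\]
Since $g$ is not constant on $[\frac12,1]$, Jensen's inequality gives $\Lambda_D>16$.

\begin{theorem}\label{th:sign}
Assume \eqref{eq:ass}, and fix $\beta,\tau\in(0,1)$.

{\rm(a)} If $D>1/2$, then
\[
 \lim_{\alpha\to0}\kappa(\alpha,\beta,\tau)=\frac{\sigma^2}{2(2^D-1)}>0 .
\]

{\rm(b)} If $D<1/2$, then
\[
 \lim_{\alpha\to0}\frac{\kappa(\alpha,\beta,\tau)}{\log(1/\alpha)}
 =\frac{2^D-1}{24}\Big(\frac1{\tau^2(1-\tau)^2}-\Lambda_D\Big).
\]
In particular, let $\delta_D=(\frac14-\Lambda_D^{-1/2})^{1/2}>0$. For all sufficiently small
$\alpha$, we have $\kappa<0$ if $|\tau-\frac12|<\delta_D$, and $\kappa>0$ if
$|\tau-\frac12|>\delta_D$.
\end{theorem}

\begin{remark}
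(i) The negative sign in (b) has a simple explanation. The Wilcoxon statistic discounts large
differences of means more than small ones. A true change at the midpoint is a flat step, whereas a
false alarm has the uneven profile $g$. When both produce the same value of the CUSUM statistic, the
Wilcoxon statistic discounts the false alarm more. An early or late change must be higher to be
detected, and then it is the true change that is discounted more.
\\[1mm]
(ii) If we formally put $D=1$ and $\rho(k)=0$ for $k\neq0$ in (a), then $2\kappa/D=\pi/3-1$. This
agrees with the ARE $3/\pi$ for independent data.
\\[1mm]
(iii) We let $n\to\infty$ first and $\alpha\to0$ afterwards. The theorem does not decide the sign
of \eqref{eq:kappa} at a prescribed level such as $5\%$.
\end{remark}

The limits in \eqref{eq:Aqc} depend on the process only through $D$. In computing them we may
therefore assume that $(\xi_i)$ is fGn, that $n$ is even, and that $Y_n$ is the restriction of $Y$.
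Write $\langle\cdot\rangle=\langle\cdot\rangle_{1,0}$ and $Z=Y_n(\frac12)$. Then $Y_n=Ze+Y'$ with $Y'$
independent of $Z$ and $e(\lambda)=\int_\lambda^1g$. We have
$\min(\lambda,1-\lambda)/C\leq e(\lambda)\leq1$, with $e(\lambda)=1$ only at $\lambda=\frac12$, and
$N(e)\leq C$. In the following lemma, $o(\cdot)$ refers to $q\to\infty$ and is uniform in $n$.

\begin{lemma}\label{le:tail}
{\rm(a)} Let $U\geq N(Y')$ be such that $(U,Y')$ is independent of $Z$ and
$P(U>x)\leq Ce^{-x^2/C}$. Put $\Delta=|Z-q|+U$. Then $\langle\Delta^j\rangle=o(q^j)\langle1\rangle$
for every $j\geq1$, uniformly over all such $U$.

{\rm(b)} For every regular sequence of deterministic matrices $K_n$,
\[
 K_n:\nabla^2F_1(0)=-\big(v^{-1}K_n(\tfrac12,\tfrac12)+o(1)\big)\,q\,\langle1\rangle .
\]
\end{lemma}

\begin{proof}
(a) We use \eqref{eq:line}. If $U\leq q$, then $q-U\leq\theta\leq q$. Hence
$\langle1\rangle\geq\varphi_Z(q)P(U\leq q)$, and for $0<\epsilon<1$ the event $U\leq\epsilon q$
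contributes at most $(2\epsilon q)^j\langle1\rangle$. On the complement, we use \eqref{eq:face} and
the inequality $\varphi_Z(\theta)\leq C(1+|\theta|)\int_\theta^{\theta+1}\varphi_Z$. Since
$Z\geq\theta$ implies $\max Y_n\geq q$, we get for $q\geq1$
\begin{equation}
 \langle\Delta^j1_{\{U>\epsilon q\}}\rangle
 \leq C\,E\big((q+|Z|+U)^{j+5}\,1_{\{\max Y_n\geq q,\ U>\epsilon q\}}\big).
\label{eq:bad}
\end{equation}
For any $\delta,r>0$, the event on the right has probability at most
\[
 P\big(Z>(1-\delta)q\big)P(U>\epsilon q)
 +P\Big(\max_{|\lambda-1/2|\leq r}Y(\lambda)-Z\geq\delta q\Big)
 +P\Big(\max_{|\lambda-1/2|\geq r}Y(\lambda)\geq q\Big).
\]
Choose first $\delta$ and then $r$ small. By Borell's inequality, the sum is at most
$C\exp(-(1+\epsilon')q^2/(2v))$ for some $\epsilon'>0$. H\"older's inequality now shows that
\eqref{eq:bad} is $o(\varphi_Z(q))$.

(b) Take $U=N(Y')$ in (a). Then $\langle N(Y_n)\rangle\leq Cq\langle1\rangle$ for large $q$. Let
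$K_n^{(m)}$ be the interpolant of $K_n$ with nodes $j/m$, where $m$ is even. As in
Lemma~\ref{le:lim}, $\sup_n|K_n-K_n^{(m)}|_\gamma\to0$ as $m\to\infty$. By Lemma~\ref{le:hess}, it
suffices to treat $K_n^{(m)}$ for fixed $m$. We have $S(f)=f(\frac12)Z/v+f^\top\Sigma^{-1}Y'$, so
\eqref{eq:der} gives
\[
 \big|K_n^{(m)}:\nabla^2F_1(0)+v^{-1}\big\langle K_n^{(m)}(\hl,\tfrac12)\,Z\big\rangle\big|
 \leq C_m\langle U\rangle .
\]
The equation $Y_n(\hl)=q$ implies $1-e(\hl)\leq\Delta/q$. Therefore, for every $\epsilon>0$,
\[
 |K_n^{(m)}(\hl,\tfrac12)-K_n(\tfrac12,\tfrac12)|\leq\epsilon+C_\epsilon\Delta/q .
\]
The assertion follows from (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sign}]
As $\alpha\to0$, both $q$ and $c$ tend to infinity, and $q^2\sim2v\log(1/\alpha)$ by Borell's
inequality. Put $t=\tau(1-\tau)$.

We first consider the alternative. Since $\max(Y+c\phi_\tau)-ct\to Y(\tau)$ almost surely,
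\[
 1-\Pi(ct+x,c+z)\longrightarrow P(Y(\tau)\leq x-tz)\qquad(c\to\infty).
\]
Hence $q-ct$ converges. These functions of $(x,z)$ are log-concave, so their gradients converge
locally uniformly. It follows that $\Pi_c(q,c)$ has a positive limit and that
\begin{equation}
 \frac{\Pi_q(q,c)}{c\,\Pi_c(q,c)}\sim-\frac1{ct}\sim-\frac1q .
\label{eq:alt1}
\end{equation}
The ratio $c/q$ is bounded, so \eqref{eq:bound2} applies. The integral in \eqref{eq:A} is therefore
$O(1)$ if $D>1/2$, and it is $O(c^2)$ if $D<1/2$, by \eqref{eq:DQ}. In the latter case,
\eqref{eq:b} shows that $-b_n\cdot\nabla F_1(y_n)$ tends to $-c^3\Pi_c(q,c)/12+O(c)$. Thus
\begin{equation}
 -\frac{A(q,c)}{c\,\Pi_c(q,c)}=
 \begin{cases}o(1)&\text{if }D>1/2,\\ (1+o(1))\,q^2/(12t^2)&\text{if }D<1/2.\end{cases}
\label{eq:alt2}
\end{equation}

We turn to the hypothesis, where $\langle1\rangle\to-\Pi_q(q,0)$ as $n\to\infty$. If $D>1/2$, we
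apply Lemma~\ref{le:tail}(b) to $\phi$, which is regular and has $\phi(\frac12,\frac12)=\frac14$. By
\eqref{eq:Abig},
\[
 \frac{A(q,0)}{\Pi_q(q,0)}\sim-\frac{\sigma^2q}{8v}.
\]
Together with \eqref{eq:kappa}, \eqref{eq:alt1} and \eqref{eq:alt2}, this proves (a).

Let $D<1/2$. Under the hypothesis, $b_n=0$ and $K_n^\circ=K_n^\circ(\xi)$ is a polynomial of degree
$2$. The regression of $\xi_i$ on $Z$ is $a_ng_iZ$, where $g_i$ is the average of $g$ over
$((i-1)/n,i/n]$. Therefore
\begin{equation}
 K_n^\circ(u\xi+s\tilde\xi)=u^2Z^2K_n^*+ZK_n'+K_n'' .
\label{eq:split}
\end{equation}
Here $K_n^*$ is the homogeneous quadratic part of $K_n^\circ$ evaluated at $(a_ng_i)_{i\leq n}$. The
matrices $K_n'$ and $K_n''$ are polynomials of degrees at most $1$ and $2$ in Gaussian variables
independent of $Z$.

Expand \eqref{eq:split} in Hermite polynomials of $Z/\sqrt v$. By orthogonality, the increments of
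$K_n'$ and $K_n''$ are bounded in $L^2$ by a constant times those of $K_n^\circ$. Letting $u\to1$, we
see that the same holds for $K_n^*$. By hypercontractivity, all three sequences are regular,
uniformly in $u$. Let $\tilde Y_n$ be formed from $\tilde\xi$. The tail bounds for vector-valued
Gaussian polynomials (Ledoux and Talagrand 1991, Chapter~3) show that
\[
 U=N(Y')+N(\tilde Y_n)+|K_n'|_\gamma+|K_n''|_\gamma^{1/2}
\]
satisfies the assumptions of Lemma~\ref{le:tail}(a), uniformly in $u$ and $n$. By
Lemma~\ref{le:hess}, \eqref{eq:rot} and \eqref{eq:split},
\[
 E\big|(K_n^\circ-u^2q^2K_n^*):\nabla^2F_s(uY_n)\big|
 \leq\frac Cs\big\langle\Delta(q+\Delta)^2\big\rangle=\frac{o(q^3)}s\langle1\rangle .
\]
As $1/s$ is integrable in $u$, the integral in \eqref{eq:A} equals
\[
 \frac{q^2}4\,K_n^*:\nabla^2F_1(0)+o(q^3)\langle1\rangle
 =-\Big(\frac{K_n^*(\frac12,\frac12)}{4v}+o(1)\Big)q^3\langle1\rangle ,
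\]
by Lemma~\ref{le:tail}(b).

It remains to compute $K_n^*(\frac12,\frac12)$. The homogeneous cubic part of $P_n(\frac12)$ is
\[
 \mathcal C(\xi)=-\frac1{12\,n\,d_n}\sum_{i\leq n/2<j}(\xi_j-\xi_i)^3 .
\]
On the third chaos, $\cD+\cE=\frac43\cD$. So by \eqref{eq:Kcirc}, the quadratic part of
$K_n^\circ(\frac12,\frac12)$ is $\frac43a_n^{-2}$ times the derivative of $\mathcal C$ in the direction
$(va_ng_i)_{i\leq n}$. Euler's identity gives
\[
 K_n^*(\tfrac12,\tfrac12)=\frac{4v}{a_n^2}\,\mathcal C\big((a_ng_i)_{i\leq n}\big)
 =-\frac v{3n^2}\sum_{i\leq n/2<j}(g_j-g_i)^3\longrightarrow-\frac{v\Lambda_D}3 .
\]
Hence $A(q,0)/\Pi_q(q,0)\sim\Lambda_Dq^3/12$. With \eqref{eq:kappa}, \eqref{eq:alt1} and
\eqref{eq:alt2}, we obtain $\kappa=\frac{q^2}{12}(t^{-2}-\Lambda_D+o(1))$, which proves (b).
\end{proof}

\end{document}
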